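# Strong Compactness and Linear Convergence of Descent-Ascent Methods for Perturbed Risk-Averse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent-ascent methods for minimizing a coherent risk measure of the cost of a non-linear stochastic differential equation, over a feedforward control and finitely many feedback parameters. The diffusion is uncontrolled, the constraint sets are compact, the data are $C^{1,1}$ in state and control and $\frac12$-Hölder in time, steps are small, and expectations are exact. Velho, Auriol and Bonalli left open whether the weak limit points of their gradient descent-ascent method are approximately critical when the dynamics are not control affine. We show that they need not be, and that arbitrarily small perturbations of the running cost remove the obstruction.

When the inputs act additively, each through its own non-linearity, one fixed term that is rough in time makes the iterates strongly precompact from any $\frac12$-Hölder initial guess. With a concavified ascent step, all their limit points are critical for the perturbed problem. For general dynamics we also add a small random term and descend towards the minimizer of the Hamiltonian. Almost surely, the whole sequence then converges linearly, from every initial guess, to an ordinary Pontryagin extremal of the perturbed problem. No convexity, second-order condition or Łojasiewicz inequality is assumed. An inner loop removes the need for concavification: accuracy $\varepsilon$ takes $O(\log\frac1\varepsilon)$ descent steps and $O(\frac1\varepsilon\log\frac1\varepsilon)$ ascent steps, with constants depending on the perturbed problem.

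**Keywords:** gradient descent-ascent, coherent risk measures, non-linear stochastic control, error bounds, regularization by noise

## 1. Introduction

In risk-averse control, the expected cost is replaced by a risk measure that gives more weight to bad outcomes [2]. A coherent risk measure is a maximum of expectations, so the control problem becomes a min-max problem. Velho, Auriol and Bonalli [1] used this to design a gradient descent-ascent method in continuous time. After making the inner problem strongly concave, they proved that the increments of their iterates tend to zero. For control affine systems, they also proved that weak limit points are approximately critical.

Two questions remained. The first, stated in [1, Section 5.1], is whether the last conclusion holds for general dynamics, where controls may oscillate faster and faster. The second is whether the iterates converge. The finite-dimensional theory on which [1] builds obtains convergence and rates from a Kurdyka–Łojasiewicz inequality [3]. A coherent risk measure on Wiener space has none of the analytic or semialgebraic structure that normally supplies one.

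Recent work on risk-averse control gives optimality conditions [4], compactness for control affine ensembles [5], and asymptotic stationarity for function-space algorithms [6]. On general smooth non-convex/concave problems, deterministic first-order methods need order $\varepsilon^{-3}$ steps in the worst case to reach stationarity of the value function [7]. For non-affine systems, the classical remedy for oscillation is to accept relaxed controls as limits [8]. Linear rates for conditional gradient methods are known under growth assumptions at the solution [9, 10]. Genericity theorems give existence or uniqueness of optimal controls [11, 12, 13], but a descent method can approach any extremal, not only a minimizer. Generic regularity of all critical points is known for finite-dimensional semialgebraic problems [14].

We answer the first question and, after small perturbations of the cost, obtain both kinds of convergence. All results assume an uncontrolled diffusion, compact constraint sets and the regularity of Section 3.1.

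1. Without a perturbation, the answer to the first question is negative, even for smooth data (Proposition 6.1).
2. Suppose the inputs act additively, as in every single-input system, and range over a box. Then one fixed rough term in the cost makes the gradient iterates strongly precompact from any $\frac12$-Hölder initial guess, and the answer becomes positive (Theorem 5.2).
3. For general dynamics, almost every small perturbation of the form (3) gives a global error bound (Theorem 5.5). A single-loop method whose descent step minimizes the Hamiltonian then converges linearly from every initial guess (Theorem 5.6). A double-loop version handles the non-smooth risk measure itself (Theorem 5.7).
4. For control affine systems with quadratic control cost, the single-loop method is a gradient descent-ascent method, and no rough term is needed (Corollary 5.8).

The two main tools are a description of gradient iterates by equicontinuous thresholds and an inequality confining the non-convexity to finitely many directions. We also borrow several ideas. Averaging along irregular curves comes from [15]. Order preservation was used for compactness of a spatially homogeneous gradient flow in [16]. Combining Minty's parametrization with the area formula goes back to [17]. The Lyapunov function follows [3], the passage from error bounds to rates follows [18], and the inner loop is the accelerated scheme of [19, 20].

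Section 2 fixes notation and Section 3 states the problem. Section 4 presents the algorithms, which are analyzed in Section 5. Section 6 gives counterexamples. Technical proofs are in the Appendix.

## 2. Notations and Preliminary Results

The time horizon is $[0,1]$ and $W$ is a scalar Wiener process. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\Pi_K$ for the projection on a closed convex set $K$. Positive constants $C,\mu$ may change from line to line.

Let $\rho$ be a coherent risk measure that is finite on $L^2(\Omega)$. Then $\rho(Z)=\max_{\zeta\in\mathcal A}\mathbb E[\zeta Z]$, where $\mathcal A=\partial\rho(0)$ is a closed, bounded, convex set of probability densities in $L^2(\Omega)$ [2, Chapter 6]. For $\gamma\ge0$, set
$$\rho_\gamma(Z)=\max_{\zeta\in\mathcal A}\ \mathbb E[\zeta Z]-\tfrac\gamma2\|\zeta\|_2^2 .$$
This function is convex and Lipschitz. If $\gamma>0$, its gradient is the maximizer $\Pi_{\mathcal A}(Z/\gamma)$, which is $1/\gamma$-Lipschitz in $Z$.

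Let $U$ be a compact subset of a compact box $B\subset\mathbb R^m$, and let $\Lambda\subset\mathbb R^q$ be compact and convex. A *relaxed control* is a pair $u=(\nu,\lambda)$, where $(\nu_t)_{t\in[0,1]}$ is a measurable family of probability measures on $U$ and $\lambda\in\Lambda$. It is *ordinary* if $\nu_t=\delta_{v(t)}$, and we then write $u=(v,\lambda)$. We abbreviate $\int\varphi\,d\nu_t$ as $\varphi(\nu_t)$.

For a difference $w=u'-u=(\pi,\kappa)$ and an interval $I$, put
$$\|\pi\|_I=\int_I\mathcal W_1(\nu_t,\nu'_t)\,dt,\qquad \|\pi\|=\|\pi\|_{[0,1]},\qquad \|w\|=\|\pi\|+|\kappa|,$$
where $\mathcal W_1$ is the Wasserstein distance. On ordinary controls this is the $L^1$ distance. The convex set $\mathcal C$ of relaxed controls is complete and separable for this distance. It is compact and metrizable for narrow convergence of the measures $dt\,\nu_t(da)$.

**Definition 2.1.** A continuous curve $\xi:[0,1]\to\mathbb R^m$ is *irregular* if there are $C$ and $\vartheta>\frac12$ such that, for all intervals $I$ and all $k\in\mathbb R^m$,
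$$\Big|\int_Ie^{ik\cdot\xi_t}dt\Big|\le C|I|^{\vartheta}(1+|k|)^{-m-3}.$$

We use three known results.

- **(K1)** Almost every path of an $m$-dimensional fractional Brownian motion with Hurst index below $1/(2m+6)$ is irregular [15]. Non-zero multiples of an irregular curve are irregular, so such curves can be arbitrarily small.
- **(K2)** If $\Theta:\mathbb R^N\to\mathbb R^N$ is Lipschitz, then for almost every $\theta$ it has an invertible derivative at every point of $\Theta^{-1}(\theta)$. This follows from Rademacher's theorem and the area formula [21].
- **(K3)** If $\mathcal L$ is convex in $u\in\mathcal C$, and concave and weakly upper semicontinuous in $\zeta\in\mathcal A$, then $\inf_u\max_\zeta\mathcal L=\max_\zeta\inf_u\mathcal L$ [22].

## 3. Problem Formulation

### 3.1. Setting A: general non-linear systems

The state and the random cost of $u=(\nu,\lambda)$ are given by
$$dX_t=b(t,X_t,\nu_t,\lambda)\,dt+\sigma(t,X_t)\,dW_t,\qquad J(u)=\int_0^1f(t,X_t,\nu_t,\lambda)\,dt+g(X_1),\tag{1}$$
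with $X_0\in\mathbb R^d$ fixed. The feedback laws $v(t)+K_\lambda(x)$ of [1] correspond to data that depend on $(a,\lambda)$ through $a+K_\lambda(x)$.

Throughout, $b,\sigma,f,g$ are $C^1$ in $z=(x,a,\lambda)\in\mathbb R^d\times B\times\Lambda$, and $\partial_xb,\partial_x\sigma$ are bounded. For some $r\geq0$, each of the four functions and each of their first derivatives in $z$ satisfies
$$|\varphi(t,z)-\varphi(t',z')|\le C(1+|x|+|x'|)^r\big(|t-t'|^{1/2}+|z-z'|\big).\tag{2}$$

We say that the *inputs are separated* if $U=B$ and both $b$ and $f$ are sums of terms that each involve only one component $a_i$. This holds whenever $m=1$ and $U$ is an interval.

### 3.2. Setting B: control affine systems

This is the special case in which $U$ is convex and both $b$ and $f-C_u|a|^2$ are affine in $a$, for a constant $C_u>0$.

### 3.3. The modified problem

The original problem is to minimize $\rho(J(u))$. To perturb it, enumerate the monomials in $(t,a)$ as $(\varphi_j)_{j>q}$, scaled so that $\|\varphi_j\|_{C^2([0,1]\times B)}\le2^{-j}$. Define
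$$P_ju=\lambda_j\quad(j\le q),\qquad P_ju=\int_0^1\varphi_j(t,\nu_t)\,dt\quad(j>q).$$
Fix an irregular curve $\xi$ and $\delta\in(0,1]$. For $\theta\in[-\delta,\delta]^{\mathbb N}$, we minimize
$$\Phi(u)=\rho_\gamma(J(u))+\ell(u),\qquad \ell(u)=-\int_0^1\!\!\int\xi_t\cdot a\,\nu_t(da)\,dt+\sum_j\theta_jP_ju.\tag{3}$$
We write $\Phi_\theta$ when $\theta$ varies. "Almost every $\theta$" refers to independent uniform coordinates.

Adding $\ell$ amounts to changing the running cost, and
$$|\Phi-\rho\circ J|\le C(\gamma+\|\xi\|_\infty+\delta)$$
with $C$ independent of $\gamma,\xi,\delta$. We concavify by $\frac\gamma2\mathbb E[\zeta^2]$, whereas [1] uses $\gamma\mathbb E[\zeta^2J]$. Our choice needs no bounds on $J$.

### 3.4. Necessary conditions for optimality

Let $\phi$ solve $d\phi=\partial_xb\,\phi\,dt+\partial_x\sigma\,\phi\,dW$ with $\phi_0=\mathrm{Id}$. Here and below, derivatives without arguments are evaluated along (1). Define the pathwise adjoint
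$$p_t=\Big(\partial_xg(X_1)\phi_1+\int_t^1\partial_xf\,\phi_s\,ds\Big)\phi_t^{-1},$$
and the random quantities
$$H_u(t,a)=f(t,X_t,a,\lambda)+p_t\,b(t,X_t,a,\lambda),\qquad D_u=\int_0^1(\partial_\lambda f+p_t\,\partial_\lambda b)\,dt .$$
For a difference $w=(\pi,\kappa)$ of two relaxed controls, put
$$J'(u)w=\int_0^1H_u(t,\pi_t)\,dt+D_u\cdot\kappa,\qquad [w]_u=|\kappa|+\Big\|\sup_t\Big|\int_0^tb(s,X_s,\pi_s,\lambda)\,ds\Big|\,\Big\|_8 .$$

**Lemma 3.1.** *The following hold uniformly on $\mathcal C$.*

1. *We have $[w]_u+\|J'(u)w\|_2\le C\|w\|$. If $w=u'-u$, then*
$$\|J(u')-J(u)-J'(u)w\|_2\le C\|w\|\,[w]_u.\tag{4}$$
2. *As maps into $L^2(\Omega)$, the quantities $H_u(t,a)$, $\nabla_aH_u(t,a)$ and $D_u$ are bounded, $\frac12$-Hölder in $t$ and Lipschitz in $(a,u)$.*
3. *The map $J:\mathcal C\to L^2(\Omega)$ is narrowly continuous.*

The proof is in Appendix A.1. For $\zeta\in L^2(\Omega)$, set
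$$h_{u,\zeta}=\mathbb E[\zeta H_u]+\sum_{j>q}\theta_j\varphi_j,\qquad k_{u,\zeta}=\mathbb E[\zeta D_u]+(\theta_1,\dots,\theta_q).$$
The linearized cost is
$$A_{u,\zeta}(w)=\mathbb E[\zeta J'(u)w]+\ell(w)=\int_0^1\!\!\int\big(h_{u,\zeta}(t,a)-\xi_t\cdot a\big)\pi_t(da)\,dt+k_{u,\zeta}\cdot\kappa .$$
For $\zeta\in\mathcal A$, we introduce two non-negative gaps and their sum, the *residual* $R=F+G$:
$$F(u,\zeta)=\rho_\gamma(J(u))-\mathbb E[\zeta J(u)]+\tfrac\gamma2\|\zeta\|_2^2,$$
$$G(u,\zeta)=-\min_{u'\in\mathcal C}\big\{A_{u,\zeta}(u'-u)+\tfrac12|\lambda'-\lambda|^2\big\}.$$

**Definition 3.2.** A relaxed control $u$ is an *extremal* if $R(u,\zeta)=0$ for some $\zeta\in\mathcal A$.

This is the risk-averse Pontryagin principle for our class of controls (compare [4]). It says that $\zeta$ is a worst-case density for $J(u)$, that $\nu_t$ is carried by the minimizers of $h_{u,\zeta}(t,a)-\xi_t\cdot a$, and that $\lambda$ is stationary.

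We also use the convex-concave model
$$\mathcal L_u(u',\zeta)=\Phi(u)-F(u,\zeta)+A_{u,\zeta}(u'-u)+\tfrac12|\lambda'-\lambda|^2,\qquad M_u=\max_{\zeta\in\mathcal A}\mathcal L_u(\cdot,\zeta).$$
Explicitly, $M_u(u')=\rho_\gamma\big(J(u)+J'(u)(u'-u)\big)+\ell(u')+\frac12|\lambda'-\lambda|^2$. The definitions and (4) give
$$\min_{u'}\mathcal L_u(u',\zeta)=\Phi(u)-R(u,\zeta),\qquad |M_u(u')-\Phi(u')|\le C\|u'-u\|^2.\tag{5}$$

**Proposition 3.3.** *If $\Phi(u')\ge\Phi(u)-C\|u'-u\|^2$ for some $C$ and all $u'\in\mathcal C$, then $u$ is an extremal. In particular, minimizers exist and are extremals.*

*Proof.* By (5), $M_u(u+s(u'-u))\ge M_u(u)-O(s^2)$ as $s\downarrow0$. Since $M_u$ is convex, $u$ minimizes it. By (K3), $\max_\zeta(\Phi(u)-R(u,\zeta))=M_u(u)=\Phi(u)$. Minimizers exist by Lemma 3.1(3) and compactness. ∎

## 4. Ascent-Descent Algorithms

### 4.1. Computation of the descent direction

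The Hamiltonian need not be convex in $a$. An irregular curve provides a substitute for strong convexity, uniformly over Hölder Hamiltonians.

**Lemma 4.1.** *Let $h:[0,1]\times U\to\mathbb R$ be continuous, with $|h(t,a)-h(s,a)|\le K|t-s|^{1/2}$. Let $v(t)$ be a measurable minimizer of $h(t,a)-\xi_t\cdot a$ over $U$, and set*
$$\Gamma(\nu)=\int_0^1\!\!\int\big[h(t,a)-h(t,v(t))-\xi_t\cdot(a-v(t))\big]\nu_t(da)\,dt .$$
*There is $C=C(\xi,U,K)$ such that, for all $\nu$ and all intervals $I$,*
$$\|\nu-\delta_v\|_I^2\le C|I|^{1/2}\,\Gamma(\nu).\tag{6}$$

The proof is in Appendix A.2. In particular, the minimizer is unique for almost every $t$. Taking $U=\{0,e_i\}$ and $h=c(t)a_i$ gives
$$\big|\{t:\xi^i_t=c(t)\}\big|=0\quad\text{for every $\tfrac12$-Hölder function }c.\tag{7}$$

By Lemma 3.1, Lemma 4.1 applies to all $h_{u,\zeta}$ with $\zeta\in\mathcal A$, with one constant. Hence $\mathcal L_u(\cdot,\zeta)$ has a unique minimizer $\hat u(u,\zeta)=(\hat v,\hat\lambda)$, which is ordinary:
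$$\hat v(t)=\arg\min_{a\in U}\{h_{u,\zeta}(t,a)-\xi_t\cdot a\},\qquad\hat\lambda=\Pi_\Lambda(\lambda-k_{u,\zeta}).$$
By (6) and strong convexity in $\lambda'$,
$$\mathcal L_u(u',\zeta)\ge\Phi(u)-R(u,\zeta)+\mu\|u'-\hat u(u,\zeta)\|^2 .\tag{8}$$
Taking $u'=u$ gives $G(u,\zeta)\ge\mu\|u-\hat u(u,\zeta)\|^2$. Thus every extremal is ordinary.

### 4.2. Update rules

For $\gamma>0$ and $0<\beta\le1/\gamma$, the ascent step from $\zeta_0\in\mathcal A$ is
$$\zeta_{n+1}=\Pi_{\mathcal A}\big(\zeta_n+\beta(J(u_n)-\gamma\zeta_n)\big).\tag{9}$$
Write $h_n=h_{u_n,\zeta_n}$ and $k_n=k_{u_n,\zeta_n}$. The **gradient rule** is the descent step of [1], projected on the constraints:
$$v_{n+1}(t)=\Pi_U\big(v_n(t)-\eta[\nabla_ah_n(t,v_n(t))-\xi_t]\big),\qquad\lambda_{n+1}=\Pi_\Lambda(\lambda_n-\eta k_n).\tag{10}$$
An ordinary control is *critical for $\zeta$* if (10) with weight $\zeta$ leaves it fixed. This is the usual first-order condition for $\mathbb E[\zeta J]+\ell$.

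The **Pontryagin rule** is the conditional gradient step
$$u_{n+1}=(1-\eta)u_n+\eta\,\hat u_n,\qquad\hat u_n=\hat u(u_n,\zeta_n).\tag{11}$$
Its iterates are relaxed, and its output $\hat u_n$ is ordinary.

For $\gamma=0$ we use the following **unregularized rule** with tolerance $\varepsilon$. At $u=u_n$, choose $\zeta^0=z^0\in\mathcal A$ and $\bar u^0=u$. With $\tau_j=2/(j+2)$, iterate
$$\begin{aligned}
\hat u^j&=\hat u\big(u,(1-\tau_j)\zeta^j+\tau_jz^j\big),\\
z^{j+1}&=\Pi_{\mathcal A}\big(z^j+\beta(j+1)[J(u)+J'(u)(\hat u^j-u)]\big),\\
(\bar u^{j+1},\zeta^{j+1})&=(1-\tau_j)(\bar u^j,\zeta^j)+\tau_j(\hat u^j,z^{j+1}).
\end{aligned}\tag{12}$$
After each step, apply two tests in order:

- If $R(u,\zeta^j)\le\varepsilon^2$, stop and return $\hat u(u,\zeta^j)$.
- If $\Phi(u)-M_u(\bar u^j)\ge\frac12R(u,\zeta^j)$, take the descent step $u_{n+1}=(1-\eta)u+\eta\bar u^j$.

The loop (12) reuses $J(u)$, $H_u$ and $D_u$. The dynamics are therefore solved only once for each $u_n$.

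## 5. Convergence Results

### 5.1. A Lyapunov function

For $\gamma>0$, let $\zeta(u)=\Pi_{\mathcal A}(J(u)/\gamma)$ and define
$$e_n=\|\zeta_n-\zeta(u_n)\|_2,\quad s_n=\|u_{n+1}-u_n\|,\quad d_n=-A_{u_n,\zeta_n}(u_{n+1}-u_n),\quad V_n=\Phi(u_n)+e_n^2 .$$

**Lemma 5.1.** *Combine (9) with (11), or with (10) if $U$ is convex. There is $\eta_0\in(0,1]$, independent of $\theta$ and of the initial guess, such that for $0<\eta\le\eta_0$,*
$$s_n^2\le C\eta\,d_n,\qquad V_n-V_{n+1}\ge\tfrac12d_n+\tfrac{\beta\gamma}2e_n^2.\tag{13}$$

*Proof.* For (11), we have $d_n\ge\eta G(u_n,\zeta_n)\ge\mu s_n^2/\eta$. For (10), let $L$ be a common Lipschitz constant of the maps $\nabla_ah_n(t,\cdot)$. If $\eta L\le1$, the projection inequality gives
$$d_n\ge\tfrac1{2\eta}\big(\|v_{n+1}-v_n\|_{L^2}^2+|\lambda_{n+1}-\lambda_n|^2\big).\tag{14}$$
This proves the first inequality in both cases.

The map in (9) is a $(1-\beta\gamma)$-contraction with fixed point $\zeta(u_n)$. Hence $e_{n+1}\le(1-\beta\gamma)e_n+Cs_n$, and by convexity
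$$e_{n+1}^2\le(1-\beta\gamma)e_n^2+Cs_n^2.$$
The smoothness of $\rho_\gamma$ and (4) give
$$\Phi(u_{n+1})\le\Phi(u_n)-d_n+Ce_ns_n+Cs_n^2.$$
Adding these and using Young's inequality, $V_n-V_{n+1}\ge d_n+\frac{\beta\gamma}2e_n^2-Cs_n^2$. For small $\eta$, the last term is at most $d_n/2$. ∎

Since $V_n$ is bounded below, $\sum_n(d_n+e_n^2)<\infty$.

### 5.2. Strong compactness of the gradient rule in Setting A

**Theorem 5.2.** *Assume that the inputs are separated, $\xi$ is irregular and $\theta=0$. Let $(u_n)$ follow (10) from a $\frac12$-Hölder $v_0$.*

1. *Let $(\zeta_n)$ be any bounded sequence in $L^2(\Omega)$, and let $\eta L\le1$, where $L$ is a common Lipschitz constant of the maps $\nabla_ah_n(t,\cdot)$. Then $(u_n)$ is relatively compact in $L^2([0,1],\mathbb R^m)\times\mathbb R^q$. If also $\|u_{n+1}-u_n\|\to0$, every weak limit point is critical for some weak limit point of $(\zeta_n)$.*
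2. *Let $\gamma>0$ and $\eta\le\eta_0$, and let $(\zeta_n)$ follow (9). Then every weak limit point $\bar u=(\bar v,\bar\lambda)$ is a strong limit point and is critical for $\zeta(\bar u)$.*
3. *In case 2, suppose that $a\mapsto h_{\bar u,\zeta(\bar u)}(t,a)-\xi_t\cdot a$ is piecewise monotone in each $a_i$, as it is when $b,f$ are polynomial in $a$. Then $\bar v(t)$ is a strict local minimizer of this function on $U$, for almost every $t$.*

Part 1 covers the weights $\zeta_n(1-\gamma\zeta_n)$ used in [1]. If $\|\xi\|_\infty\le\gamma$ and the increments vanish, the limit points thus satisfy the original first-order condition up to an error $O(\gamma)$ in the gradient. This is the conclusion sought in [1].

*Proof.* The $i$-th component of $\nabla_ah_n(t,a)$ depends on $a$ only through $a_i$. Once the functions $h_n$ are regarded as given, the components of (10) evolve independently. We treat one component, drop its index, and write $U=[a_-,a_+]$.

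*Step 1: comparison.* Replace $\xi_t$ by a free parameter $z\in\mathbb R$, keeping the same $h_n$:
$$y_0(t,z)=v_0(t),\qquad y_{n+1}(t,z)=\Pi_U\big(y_n(t,z)-\eta\,\partial_ah_n(t,y_n(t,z))+\eta z\big).$$
Then $v_n(t)=y_n(t,\xi_t)$. Since $\eta L\le1$, the map $a\mapsto a-\eta\partial_ah_n(t,a)$ is non-decreasing and 2-Lipschitz. Hence $y_n$ is non-decreasing in $z$.

Let $K_1$ be a common Hölder constant in $t$ of the $\partial_ah_n$, given by Lemma 3.1. Let $K_0$ be that of $v_0$, and put $K=K_1+2K_0/\eta$. For every $n\ge1$,
$$y_n(s,z)\le y_n\big(t,\,z+K|t-s|^{1/2}\big).\tag{15}$$
Indeed, for $n=1$ the shift in $z$ compensates the changes in both $v_0$ and $\partial_ah_0$. At each later step it compensates the change in $\partial_ah_n$, and monotonicity preserves the inequality. The constant $K$ does not grow with $n$.

*Step 2: thresholds.* For rational $a\in(a_-,a_+)$ and $n\ge1$, let
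$$c_n(t,a)=\inf\{z:y_n(t,z)>a\}.$$
If $|z|>\sup_n\|\partial_ah_n\|_\infty+(a_+-a_-)/\eta$, then $y_n(t,z)$ is the endpoint of $U$ selected by the sign of $z$. So the $c_n$ are uniformly bounded. By (15), they are $\frac12$-Hölder in $t$ with constant $K$.

By the Arzelà–Ascoli theorem and a diagonal argument, any subsequence has a further subsequence $\mathcal N$ along which $c_n(\cdot,a)\to c(\cdot,a)$ uniformly, for every rational $a$. The limits are $\frac12$-Hölder. By (7), almost every $t$ satisfies
$$\xi_t\ne c(t,a)\quad\text{for all rational }a\in(a_-,a_+).\tag{16}$$
Fix such a $t$. If $\xi_t>c(t,a)$, then $v_n(t)>a$ for all large $n\in\mathcal N$. If $\xi_t<c(t,a)$, then $v_n(t)\le a$ for all large $n\in\mathcal N$. Thus no rational lies strictly between the lower and upper limits of $v_n(t)$ along $\mathcal N$. The subsequence converges almost everywhere, hence in $L^2$.

*Step 3: criticality.* A weakly convergent subsequence of $(u_n)$ therefore converges strongly. Along a further subsequence, $v_n\to\bar v$ almost everywhere and $\zeta_n\rightharpoonup\bar\zeta$. If the increments vanish, Lemma 3.1(2) lets us pass to the limit in (10). This proves part 1. In part 2, Lemma 5.1 gives $s_n\to0$ and $e_n\to0$, so $\bar\zeta=\zeta(\bar u)$.

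*Step 4: local minimality.* Choose $\mathcal N$ as in Step 2 with $u_n\to\bar u$, and let $\bar h=h_{\bar u,\zeta(\bar u)}$. By (13) and (14), $\sum_n\|v_{n+1}-v_n\|_{L^2}^2<\infty$. So along $\mathcal N$, for each fixed $j$, we have $v_{n-j}\to\bar v$ almost everywhere and $\partial_ah_{n-j}\to\partial_a\bar h$ uniformly. Fix $t$ for which these limits and (16) hold.

Suppose that $\partial_a\bar h(t,\cdot)\le\xi_t$ on $[\bar v(t),a]$ for some rational $a\in(\bar v(t),a_+)$. Given $z>\xi_t$, choose $r>0$ such that $z-\partial_a\bar h(t,\cdot)\ge2r$ on $U\cap[\bar v(t)-r,a]$. Choose $j$ with $j\eta r>a_+-a_-$.

For large $n\in\mathcal N$, we have $y_{n-j}(t,z)\ge v_{n-j}(t)\ge\bar v(t)-r$. Each of the next $j$ steps raises $y$ by at least $\eta r$ until it exceeds $a$. By monotonicity, $y$ then stays above $a$ for the rest of these steps. Hence $y_n(t,z)>a$, and $c(t,a)\le z$.

Letting $z\downarrow\xi_t$ gives $c(t,a)\le\xi_t$. But $v_n(t)\le a$ for large $n\in\mathcal N$, so $c(t,a)\ge\xi_t$. This contradicts (16).

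Thus $\bar h(t,a)-\xi_ta$ is not non-increasing on any interval of $U$ starting at $\bar v(t)$. Symmetrically, it is not non-decreasing on any interval ending there. Together with piecewise monotonicity, this proves part 3. ∎

### 5.3. A global error bound in Setting A

We now allow coupled inputs and any compact $U$. Write $P=(P_1,\dots,P_N)$ with $N\ge q$, so that $|\kappa|\le|Pw|\le C\|w\|$.

**Lemma 5.3.** *For every $\epsilon\in(0,1)$ there are $N$ and $C_\epsilon$ such that, for all $u$ and $w$,*
$$[w]_u\le\epsilon\|\pi\|+C\sup_{|I|\le\epsilon}\|\pi\|_I+C_\epsilon|Pw|,$$
*where $C$ does not depend on $\epsilon$.*

The proof is in Appendix A.3. With Lemma 4.1, it shows that finitely many moments account for all the non-convexity.

**Proposition 5.4.** *There are $N$ and $c,\mu>0$, independent of $\theta$, such that for all $u,u'\in\mathcal C$ and $\zeta\in\mathcal A$,*
$$\Phi(u')\ge\Phi(u)-2R(u,\zeta)+\mu\|u'-u\|^2-c\,|P(u'-u)|^2.\tag{17}$$

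*Proof.* Let $w=u'-u$. Testing $\rho_\gamma(J(u'))$ with $\zeta$ and using (4),
$$\Phi(u')\ge\Phi(u)-F(u,\zeta)+A_{u,\zeta}(w)-C\|w\|[w]_u .$$
Let $\Gamma$ be the gap of Lemma 4.1 for $h_{u,\zeta}$, and put $S=\Gamma(\nu)+\Gamma(\nu')$. We have $G(u,\zeta)=\Gamma(\nu)+G_0$, where $G_0\ge0$ and $k_{u,\zeta}\cdot\kappa\ge-G_0-\frac12|\kappa|^2$. Therefore
$$A_{u,\zeta}(w)=\Gamma(\nu')-\Gamma(\nu)+k_{u,\zeta}\cdot\kappa\ge S-2G(u,\zeta)-\tfrac12|\kappa|^2 .$$
By (6) and the triangle inequality, $\|\pi\|_I\le C|I|^{1/4}\sqrt S$. Lemma 5.3 then gives
$$C\|w\|[w]_u\le C\big(\sqrt S+|Pw|\big)\big(\epsilon^{1/4}\sqrt S+C_\epsilon|Pw|\big).$$
For a sufficiently small fixed $\epsilon$, the right side is at most $S/2+C'|Pw|^2$. Finally, $S/2\ge\mu\|w\|^2-|Pw|^2$ for some $\mu>0$. Combining these inequalities gives (17). ∎

**Theorem 5.5.** *In Setting A, fix $\gamma\ge0$ and an irregular $\xi$. For almost every $\theta$, the set $\mathcal E$ of extremals is finite, and there is $C_\theta$ with the following property. For all $u\in\mathcal C$ and $\zeta\in\mathcal A$, any $u^*\in\mathcal E$ nearest to $u$ satisfies*
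$$\|u-u^*\|^2+|\Phi(u)-\Phi(u^*)|\le C_\theta\,R(u,\zeta).\tag{18}$$

*Proof.* *Step 1: reduction to finitely many parameters.* Take $N$ and $c$ from Proposition 5.4. By that proposition and Proposition 3.3, $u$ is an extremal for $\theta$ if and only if
$$\Phi_\theta(u')\ge\Phi_\theta(u)-c|P(u'-u)|^2\quad\text{for all }u'\in\mathcal C.$$
Hence the extremal pairs $(\theta,u)$ form a closed set, for the product topology in $\theta$ and the norm topology in $u$.

It suffices to find an integer $K$ and extremals $u^1,\dots,u^K$ such that
$$\min_i\|u-u^i\|^2\le K\,R(u,\zeta)\quad\text{for all }u,\zeta.\tag{19}$$
Indeed, (19) forces $\mathcal E=\{u^1,\dots,u^K\}$. The bound on values then follows by applying (17) in both directions between $u$ and $u^*$.

For each $K$, the tuples $(\theta,u^1,\dots,u^K)$ with these properties form a closed set. So the set of good $\theta$ is analytic, hence measurable. By Fubini's theorem we may fix $(\theta_j)_{j>N}$ and regard $\theta$ as a point of $Q=[-\delta,\delta]^N$.

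*Step 2: a Lipschitz parametrization of all extremals.* Let $u,u'$ be extremals for $\theta,\theta'\in Q$, and let $w=u'-u$. Adding the two inequalities (17) gives
$$(\theta-\theta')\cdot Pw\ge2\mu\|w\|^2-2c|Pw|^2 .$$
With $y=\theta-2cPu$ and $y'=\theta'-2cPu'$, this reads $(y-y')\cdot Pw\ge2\mu\|w\|^2$. Hence $\|w\|\le C|y-y'|$.

Let $Y\subset\mathbb R^N$ be the set of all such points $y$. On $Y$, the extremal $u(y)$ and its parameter $\Theta(y)=y+2cPu(y)$ are well defined and Lipschitz. The set $Y$ is bounded. It is closed by Step 1 and the completeness of $\mathcal C$.

*Step 3: regular values.* Extend $\Theta$ to a Lipschitz map on $\mathbb R^N$. Fix $\theta$ in the interior of $Q$ and outside the null set of (K2). Near each point $y$ of $Y_\theta=Y\cap\Theta^{-1}(\theta)$, invertibility of the derivative gives $|y'-y|\le C|\Theta(y')-\theta|$.

So the compact set $Y_\theta$ is finite. It is non-empty by Proposition 3.3. Away from $Y_\theta$, the function $|\Theta-\theta|$ is bounded below on $Y$ by compactness. Consequently,
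$$\operatorname{dist}(u',\mathcal E)\le C|\theta'-\theta|\quad\text{whenever $u'$ is an extremal for }\theta'\in Q.\tag{20}$$

*Step 4: approximate extremals.* Given $(u,\zeta)$, let $u'$ minimize $\Phi_\theta+c|P(\cdot-u)|^2$. A minimizer exists by narrow compactness. Comparing with $u$ and using (17),
$$\mu\|u'-u\|^2\le2R(u,\zeta).$$
Put $\theta'=\theta+2cP(u'-u)$. If $R(u,\zeta)$ is small, then $\theta'\in Q$. Expanding the square gives
$$\Phi_{\theta'}(u'')\ge\Phi_{\theta'}(u')-c|P(u''-u')|^2\quad\text{for all }u''\in\mathcal C,$$
so $u'$ is an extremal for $\theta'$. By (20), $\operatorname{dist}(u,\mathcal E)\le C\sqrt{R(u,\zeta)}$. If $R(u,\zeta)$ is not small, the same bound holds because $\mathcal C$ is bounded. This proves (19). ∎

### 5.4. Linear convergence in Setting A

In the next two theorems, the exceptional set of $\theta$ is that of Theorem 5.5. It depends on neither the initial guess nor the step sizes.

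**Theorem 5.6.** *In Setting A, let $\xi$ be irregular, $\gamma>0$, $0<\beta\le1/\gamma$ and $0<\eta\le\eta_0$. For almost every $\theta$ and every $(u_0,\zeta_0)\in\mathcal C\times\mathcal A$, there are an ordinary extremal $u^*$ of (3) and constants $C$ and $r<1$ such that the iterates of (9), (11) satisfy*
$$\|u_n-u^*\|+\|\hat u_n-u^*\|+\|\zeta_n-\zeta(u^*)\|_2\le Cr^n .$$

Since $U$ is bounded, the ordinary controls $\hat v_n$ also converge linearly in $L^2$.

*Proof.* Let $Q_n=V_n-V_{n+1}$ and $G_n=G(u_n,\zeta_n)$. Since $d_n\ge\eta G_n$, Lemma 5.1 gives $G_n+e_n^2+s_n^2\le CQ_n$.

We have $F(u_n,\zeta(u_n))=0$. Replacing $\zeta_n$ by $\zeta(u_n)$ changes $A(w)$ by at most $Ce_n\|w\|$. Hence (8), together with $\mu\|\hat u_n-u_n\|^2\le G_n$, gives
$$R(u_n,\zeta(u_n))\le G_n+\sup_{u'}\big\{Ce_n\|u'-u_n\|-\mu\|u'-\hat u_n\|^2\big\}\le C(G_n+e_n^2)\le CQ_n .$$
By (18), there are $u_n^*\in\mathcal E$ with
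$$\|u_n-u_n^*\|^2+|V_n-\Phi(u_n^*)|\le CQ_n.$$
Now $V_n$ decreases to a limit $V_\infty$, and $Q_n\to0$. Since $\Phi(\mathcal E)$ is finite, $\Phi(u_n^*)=V_\infty$ for large $n$. For those $n$,
$$V_n-V_\infty\le C(V_n-V_{n+1}).$$
So $V_n-V_\infty$ decays geometrically, and with it $Q_n$, $s_n$ and $e_n$. Thus $(u_n)$ converges geometrically, and its limit lies in $\mathcal E$. The other two estimates follow from $\|\hat u_n-u_n\|=s_n/\eta$ and the Lipschitz continuity of $\zeta(\cdot)$. ∎

**Theorem 5.7.** *In Setting A, let $\xi$ be irregular and $\gamma=0$, and let $\beta,\eta>0$ be sufficiently small. For almost every $\theta$ there is $C$ such that the following holds for every initial guess and every $\varepsilon\in(0,\frac12]$. The unregularized rule stops after at most $C\log\frac1\varepsilon$ descent steps and $\frac C\varepsilon\log\frac1\varepsilon$ steps (12). It returns an ordinary control within $\|\cdot\|$-distance $C\varepsilon$ of an extremal of (3).*

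*Proof.* *Inner loop.* Fix $u$, and write $\mathcal L=\mathcal L_u$ and $\mathcal D=\Phi(u)-R(u,\cdot)$. Let $\zeta,\zeta'\in\mathcal A$ and $\hat u=\hat u(u,\zeta)$. By (8), for every $u'$,
$$\mathcal L(u',\zeta')-\mathcal L(\hat u,\zeta')\ge\mu\|u'-\hat u\|^2-C\|\zeta'-\zeta\|_2\|u'-\hat u\|\ge-\tfrac{L_0}2\|\zeta'-\zeta\|_2^2 ,$$
with a uniform constant $L_0$.

The function $l=\mathcal L(\hat u^j,\cdot)$ is affine and dominates $\mathcal D$. Apply the last inequality with $\zeta=(1-\tau_j)\zeta^j+\tau_jz^j$ and $\zeta'=\zeta^{j+1}$, and minimize over $u'$:
$$\mathcal D(\zeta^{j+1})\ge(1-\tau_j)\mathcal D(\zeta^j)+\tau_j\,l(z^{j+1})-\tfrac12L_0\tau_j^2\|z^{j+1}-z^j\|_2^2 .$$
For any $\chi\in\mathcal A$, the projection in (12) gives
$$l(z^{j+1})\ge l(\chi)+\frac{\|z^{j+1}-z^j\|_2^2+\|\chi-z^{j+1}\|_2^2-\|\chi-z^j\|_2^2}{2\beta(j+1)} .$$
Take $\beta\le1/(2L_0)$ and put $\Delta_j=\mathcal L(\bar u^j,\chi)-\mathcal D(\zeta^j)$. The two inequalities and the convexity of $\mathcal L(\cdot,\chi)$ yield
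$$(j+1)(j+2)\Delta_{j+1}\le j(j+1)\Delta_j+\beta^{-1}\big(\|\chi-z^j\|_2^2-\|\chi-z^{j+1}\|_2^2\big).$$
Summing and maximizing over $\chi$ gives $M_u(\bar u^j)-\mathcal D(\zeta^j)\le C/j^2$. Equivalently,
$$\Phi(u)-M_u(\bar u^j)\ge R(u,\zeta^j)-C/j^2 .$$
One of the two tests is therefore met once $C/j^2\le\varepsilon^2/2$, that is, within $C/\varepsilon$ steps.

*Outer loop.* Suppose a descent step is taken, and write $R=R(u,\zeta^j)>\varepsilon^2$. Both $u$ and $\bar u^j$ satisfy $\mathcal L(\cdot,\zeta^j)\le\Phi(u)$. By (8), $\|\bar u^j-u\|^2\le4R/\mu$. By (5) and the convexity of $M_u$, for small $\eta$,
$$\Phi(u_{n+1})\le\Phi(u_n)-\tfrac\eta2R+C\eta^2R\le\Phi(u_n)-\tfrac\eta4R .$$
Let $\psi(x)=\max\{\varepsilon^2,\operatorname{dist}(x,\Phi(\mathcal E))\}$. By (18), $\Phi(u_n)-\Phi(u_{n+1})\ge c_0\psi(\Phi(u_n))$ for some $c_0>0$. Since $\psi$ is 1-Lipschitz,
$$\int_{\Phi(u_{n+1})}^{\Phi(u_n)}\frac{dx}{\psi(x)}\ge\frac{c_0}{1+c_0}.$$
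As $\Phi(\mathcal E)$ is finite, the integral of $1/\psi$ over the bounded range of $\Phi$ is at most $C\log\frac1\varepsilon$. This bounds the number of descent steps. At termination, (8) and (18) give the stated accuracy. ∎

### 5.5. Linear convergence in Setting B

In Setting B, take $\xi=0$ and keep only the monomials $t^ka_i$ in (3). The perturbation then consists of a small $C^2$ reference control in the quadratic cost and a small linear term in $\lambda$.

Let $v_n(t)$ be the barycenter of $\nu_{n,t}$. The state and the adjoint depend on $\nu_n$ only through $v_n$. Moreover, $J(u_n)-J(v_n,\lambda_n)$ is deterministic, and $\Pi_{\mathcal A}$ ignores added constants. So (9), (11) reduce to an iteration on ordinary controls, with
$$v_{n+1}=(1-\eta)v_n+\eta\,\Pi_U\Big(v_n-\frac1{2C_u}\nabla_ah_n(\cdot,v_n)\Big).$$
Where the constraint is inactive, this is a gradient step of size $\eta/(2C_u)$.

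**Corollary 5.8.** *In Setting B with this perturbation, the conclusions of Theorems 5.5–5.7 hold. In particular, for $\gamma>0$, small steps and almost every $\theta$, the sequence $(v_n,\lambda_n,\zeta_n)$ converges linearly in $L^2([0,1],\mathbb R^m)\times\mathbb R^q\times L^2(\Omega)$ from every initial guess.*

*Proof.* Those theorems use irregularity only through (6). Here $h_{u,\zeta}-C_u|a|^2$ is affine in $a$, because $\mathbb E\zeta=1$. Hence $\Gamma(\nu)\ge C_u\iint|a-v(t)|^2\nu_t(da)\,dt$, and (6) follows from the Cauchy–Schwarz inequality.

The full family of monomials is used only in Lemma 5.3. Since $b$ is affine in $a$, the polynomials in its proof can be chosen affine in $a$. Terms independent of $a$ vanish against $\pi_t$, so the monomials $t^ka_i$ suffice. ∎

## 6. Counterexamples

### 6.1. Weak limits need not be critical

As in the classical examples of non-convergent gradient flows [24], we drive the iterates with an infinitely flat cost.

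**Proposition 6.1.** *Let $\ell=0$, $\rho=\mathbb E$, $b=\sigma=g=0$, $U=[-2,2]$ and $\Lambda=[-1,1]^2$. For every $\eta>0$ there are a smooth $f$, with $C^2$ norm bounded independently of $\eta$, and a smooth initial guess with the following property. The iterates of (10) never meet the constraints, and they converge weakly to a point where the gradient has norm 1.*

*Proof.* For $s\ge2$, let $s^+=\log(e^s+1)$ and
$$y(s,t)=\frac{\cos(st)}{\|\cos(s\,\cdot)\|_{L^2(0,1)}},\qquad\psi(s,t)=\frac{y(s,t)-y(s^+,t)}\eta .$$
The squared denominator in $y$ is at least $3/8$, so $|y|<2$. Define $\alpha$ by $\alpha(\infty)=0$ and
$$\alpha'(s)=\int_0^1\psi\,\partial_sy\,dt-\frac1{\eta s^2}\Big(\frac1s-\frac1{s^+}\Big).$$
The functions $\alpha,\psi$ and all their derivatives are $O(e^{-s/2})$.

Let $\chi$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. With $s=1/\lambda_1$, set
$$f(t,a,\lambda)=\chi(s-\bar s)\big[\alpha(s)+\psi(s,t)(a-y(s,t))\big]+\lambda_2(a^2-1),$$
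where the first term is zero for $\lambda_1\le0$. That term is smooth, and its $C^2$ norm is at most 1 if $\bar s$ is large.

For $s>\bar s+1$, the gradient of $J$ at $(v,\lambda_1,\lambda_2)=(y(s,\cdot),1/s,0)$ is
$$\Big(\psi(s,\cdot),\ \frac1\eta\Big(\frac1s-\frac1{s^+}\Big),\ 0\Big).$$
One step of (10) therefore replaces $s$ by $s^+$, so $e^s$ increases by 1 at each step. By the Riemann–Lebesgue lemma, the iterates converge weakly to $(0,0,0)$. The gradient there is $(0,0,-1)$. ∎

A variant has no parameter $\lambda$ and lies exactly in Setting A of [1]. Take $a=(a',a_3)\in\mathbb R^2\times\mathbb R$ and $y=(\cos st,\sin st)$, and let $a_3$ play the role of $\lambda_1$. Omit the integration over $t$ in the definition of $\alpha$. Replace the last term of $f$ by a smooth function of $a'$ that vanishes for $|a'|\ge\frac12$ and has a unit gradient at 0.

The same computation now holds for each $t$. Cutting off far from the iterates and adding a constant makes $f$ positive with Lipschitz gradient. For $\rho=\mathbb E$, the method of [1] is gradient descent with step $\eta(1-\gamma)$. So under fixed bounds on the data, the gradient at its weak limit points is not $O(\gamma)$.

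### 6.2. Smooth perturbations do not give ordinary extremals

Take $U=\{-1,1\}$, $dX=a\,dt+dW$, $X_0=0$, $g=0$, $\rho=\mathbb E$ and $f=x^2/2+l(t)a$, with $|l|,|l'|,|l''|<1/5$. The coefficient of $a$ in the Hamiltonian is
$$s(t)=l(t)+\int_t^1\mathbb EX_r\,dr .$$
Suppose that $v$ is an ordinary extremal. Then $s''=l''-v\neq0$ almost everywhere, so $\{s=0\}$ is a null set and $v=-\operatorname{sign}s$. Hence $|s|''\ge4/5$ in the sense of distributions, which gives
$$|l(1)|=|s(1)|\ge\tfrac25-|s'(0)|=\tfrac25-|l'(0)|>\tfrac15 .$$
This is a contradiction. Thus $\xi$ cannot be replaced in Theorem 5.6 by a perturbation that is small in $C^2$.

## 7. Conclusion and future directions

For non-affine dynamics, gradient descent-ascent can have non-critical weak limits. A small rough term in the cost rules this out when the inputs are separated. With a further random perturbation and a descent step based on the Hamiltonian, the whole sequence converges linearly throughout Setting A, for every coherent risk measure finite on $L^2$.

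These results have limits. The limit point is an extremal of the perturbed problem and need not be a global minimizer. We have not quantified how the rate deteriorates as the perturbation shrinks, and we have not analyzed sampling or time discretization. For the plain gradient rule on perturbed non-affine problems, two questions remain open: compactness with coupled inputs, and convergence of the whole sequence. Control in the diffusion would require a replacement for (4).

## Appendix A. Technical proofs

We denote by $M$ any random variable whose moments of all orders are bounded uniformly over the controls involved. Standard estimates [23, Chapter 1] show that $\sup_t|X_t|$ is such a variable and that $\|X_t-X_s\|_r\le C_r|t-s|^{1/2}$. The same holds for $\phi$ and $\phi^{-1}$, which solve linear equations with bounded coefficients. By Hölder's inequality, it also holds for $p$.

### A.1. Proof of Lemma 3.1

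Put $\omega_t=\mathcal W_1(\nu_t,\nu_t')$. By (2), $|b(t,X_t,\pi_t,\lambda)|+|H_u(t,\pi_t)|\le M\omega_t$ and $|D_u|\le M$. This gives the first inequality of part 1.

Let $\Delta=X'-X$ be the difference of the states for $u'$ and $u$, and let $S=\sup_t|\Delta_t|+|\kappa|$. The drift of $\Delta$ is
$$b(t,X_t,\pi_t,\lambda)+\big[b(t,X'_t,\nu'_t,\lambda')-b(t,X_t,\nu'_t,\lambda)\big].$$
The bracket is bounded by $C|\Delta_t|+M|\kappa|$. The Burkholder–Davis–Gundy and Grönwall inequalities give
$$\|S\|_8\le C[w]_u,\qquad\|S\|_r\le C_r\|w\|\quad(r\ge2).$$

Let $Y_0=0$ and
$$dY=\big[\partial_xb\,Y+\partial_\lambda b\,\kappa+b(t,X_t,\pi_t,\lambda)\big]dt+\partial_x\sigma\,Y\,dW .$$
Expand the bracket in the drift of $\Delta$ to first order, and then replace $\nu'_t$ by $\nu_t$ in the derivatives. This shows that $\Delta-Y$ solves the linear equation for $\phi$ with two source terms. The drift source is bounded by $MS(S+\omega_t)$ and the diffusion source by $MS^2$. The same two inequalities, followed by Hölder's inequality, give
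$$\big\|\sup_t|\Delta_t-Y_t|\big\|_3\le C\big\|MS(S+\|\pi\|)\big\|_3\le C\|w\|[w]_u .$$

Expanding $f$ and $g$ in the same way, $J(u')-J(u)$ equals
$$\int_0^1\big[f(t,X_t,\pi_t,\lambda)+\partial_xf\,Y_t+\partial_\lambda f\,\kappa\big]dt+\partial_xg(X_1)Y_1$$
up to an error whose $L^2$ norm is at most $C\|w\|[w]_u$. By variation of constants,
$$Y_t=\phi_t\int_0^t\phi_s^{-1}\big[\partial_\lambda b\,\kappa+b(s,X_s,\pi_s,\lambda)\big]ds .$$
Substituting this and exchanging the integrals gives $J'(u)w$. This proves (4).

For part 2, compare the equations for $\phi$ and $\phi^{-1}$ at $u$ and $u'$. Their drift coefficients differ by at most $M(S+\omega_t)$, and their diffusion coefficients by at most $MS$. So $\phi$, $\phi^{-1}$ and $p$ are Lipschitz in $u$ in every $L^r(\Omega)$, uniformly in $t$. Part 2 follows from this, the time regularity of $X$ and $p$, and (2).

For part 3, let $u'\to u$ narrowly. Along each path, $\int_0^tb(s,X_s,\pi_s,\lambda)\,ds\to0$ for every $t$. The convergence is uniform in $t$, since these functions are equi-Lipschitz. By dominated convergence, $[w]_u\to0$, and likewise $\int_0^1f(t,X_t,\pi_t,\lambda)\,dt\to0$ in $L^2(\Omega)$. The remaining part of $J(u')-J(u)$ is bounded by $MS$, which also tends to zero in $L^2(\Omega)$. ∎

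### A.2. Proof of Lemma 4.1

By Fourier inversion and Definition 2.1, the occupation measure of $\xi$ on $I$ has a density $\varrho_I$ with $\|\varrho_I\|_{C^2}\le C|I|^\vartheta$. For $0<r\le1$, define
$$\Delta_r\psi(z)=\sum_{i=1}^m\big[\psi(z+re_i)+\psi(z-re_i)-2\psi(z)\big].$$
Let $Z$ be the closed 1-neighborhood of the range of $\xi$. For every continuous $\psi$,
$$\Big|\int_I\Delta_r\psi(\xi_t)\,dt\Big|=\Big|\int\psi\,\Delta_r\varrho_I\,dz\Big|\le Cr^2|I|^\vartheta\sup_Z|\psi|.\tag{21}$$

Let $h_t^*(z)=\max_{a\in U}\{z\cdot a-h(t,a)\}$. This function is Lipschitz in $z$ with constant $\max_U|a|$, and $|h^*_t-h^*_s|\le K|t-s|^{1/2}$. Divide $I$ into $2^j$ equal pieces, and let $\psi^j_t$ be $h^*$ frozen at the left endpoint of the piece containing $t$.

On each piece of level $j$, the difference $\psi^j-\psi^{j-1}$ is independent of time and bounded by $K(2^{-j}|I|)^{1/2}$. Apply (21) to $\psi^0-\psi^0(0)$ and to these differences. Since $\psi^j\to h^*$ uniformly and $\vartheta>\frac12$,
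$$\int_I\Delta_rh_t^*(\xi_t)\,dt\le Cr^2\Big(|I|^\vartheta+K\sum_{j\ge1}2^j\big(2^{-j}|I|\big)^{\vartheta+1/2}\Big)\le C_1r^2|I|^{1/2}.$$
We may assume $C_1\ge\operatorname{diam}U$.

Let $\Gamma_t(a)=h(t,a)-\xi_t\cdot a+h_t^*(\xi_t)\ge0$, which is the integrand of $\Gamma$. For $e=\pm e_i$,
$$h_t^*(\xi_t+re)\ge h_t^*(\xi_t)+re\cdot a-\Gamma_t(a),\qquad h_t^*(\xi_t-re)\ge h_t^*(\xi_t)-re\cdot v(t).$$
Add these inequalities, choose the sign of $e$, and sum over $i$. This gives
$$r|a-v(t)|\le m\,\Gamma_t(a)+\Delta_rh_t^*(\xi_t).$$
Put $D=\|\nu-\delta_v\|_I$. Integrating against $\nu_t(da)\,dt$ over $I$ yields
$$rD\le m\Gamma(\nu)+C_1r^2|I|^{1/2}.$$
If $D>0$, take $r=D/(2C_1|I|^{1/2})$, which is at most 1. Then $D^2\le4mC_1|I|^{1/2}\Gamma(\nu)$. ∎

### A.3. Proof of Lemma 5.3

Let $M$ bound the Lipschitz constants of $b(s,X_s,\cdot,\lambda)$, $s\in[0,1]$. By Kolmogorov's criterion, the $C^{1/3}$ norm of $X$ has moments bounded uniformly in $u$. Choose $K$, independent of $u$, so that the event $\Omega_0=\{\|X\|_{C^{1/3}}>K\}$ satisfies $\|M\mathbf 1_{\Omega_0}\|_8\le\epsilon/2$. This event contributes at most $\frac\epsilon2\|\pi\|$ to $[w]_u$.

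Outside $\Omega_0$, replace $\mathbf 1_{[0,t]}(s)$ in the integral by
$$\chi_t(s)=\min\{1,(t+\epsilon-s)_+/\epsilon\}.$$
The error is at most $M\sup_{|I|\le\epsilon}\|\pi\|_I$. By (2) and the Arzelà–Ascoli theorem, the functions
$$(s,a)\mapsto\chi_t(s)\,b(s,x(s),a,\lambda),\qquad t\in[0,1],\quad\lambda\in\Lambda,\quad\|x\|_{C^{1/3}}\le K,$$
form a relatively compact subset of $C([0,1];C^1(B,\mathbb R^d))$.

Polynomials in $(s,a)$ are dense in this space, so the family has a finite $\frac\epsilon2$-net of polynomials. Replacing a function by a nearest element of the net changes its integral against $\pi$ by at most $\frac\epsilon2\|\pi\|$. Choose $N$ so large that $\varphi_{q+1},\dots,\varphi_N$ span all components of the net. The integral of each element of the net against $\pi$ is then at most $C_\epsilon|Pw|$. Together with $|\kappa|\le|Pw|$, this proves the lemma. ∎

## References

[1] G. Velho, J. Auriol, R. Bonalli, A gradient descent-ascent method for continuous-time risk-averse optimal control, arXiv:2306.12878, 2023.

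[2] A. Shapiro, D. Dentcheva, A. Ruszczyński, *Lectures on Stochastic Programming*, SIAM, 2009.

[3] Z. Chen, Y. Zhou, T. Xu, Y. Liang, Proximal gradient descent-ascent: variable convergence under KŁ geometry, ICLR, 2021.

[4] R. Bonalli, B. Bonnet, First-order Pontryagin maximum principle for risk-averse stochastic optimal control problems, *SIAM J. Control Optim.* 61, 2023.

[5] A. Scagliotti, T. M. Surowiec, Risk-averse ensemble control for control-affine systems, arXiv:2605.02791, 2026.

[6] H. Antil, D. P. Kouri, D. Ridzal, T. M. Surowiec, RALES: a risk-averse augmented Lagrangian equality-constrained SQP method, arXiv:2611.13201, 2026.

[7] S. Pan, T. Zheng, J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235, 2026.

[8] L. J. Williamson, E. Polak, Relaxed controls and the convergence of optimal control algorithms, *SIAM J. Control Optim.* 14, 1976.

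[9] J. C. Dunn, Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals, *SIAM J. Control Optim.* 17, 1979.

[10] K. Kunisch, D. Walter, On fast convergence rates for generalized conditional gradient methods with backtracking stepsize, *Numer. Algebra Control Optim.* 14, 2024.

[11] A. J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems, *Abstr. Appl. Anal.* 2005, 375–421.

[12] A. Domínguez Corella, G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418, 2023.

[13] A. Bressan, M. Mazzola, K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572, 2025.

[14] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26, 2016.

[15] R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, *Stochastic Process. Appl.* 126, 2016.

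[16] J. M. Ball, Y. Şengül, Quasistatic nonlinear viscoelasticity and gradient flows, *J. Dynam. Differential Equations* 27, 2015.

[17] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22, 1976.

[18] D. Drusvyatskiy, A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, *Math. Oper. Res.* 43, 2018.

[19] Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103, 2005.

[20] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[21] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[22] K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA* 39, 1953.

[23] J. Yong, X. Y. Zhou, *Stochastic Controls*, Springer, 1999.

[24] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16, 2005.
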